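\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1: #2.}}

\begin{document}

\title[Critical population size]{The critical population size of the consensus-based minimax algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

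\begin{abstract}
We study the long-time behavior of the consensus-based minimax algorithm with drift $\lambda$, anisotropic noise $\sigma$ and a compactly supported cutoff $\phi$. For every locally Lipschitz objective and all parameters, each swarm converges almost surely to a point. A swarm of $N$ particles that does not start at consensus can end only where $\sigma^2\phi^2\gamma_N\le\lambda$, and points with strict inequality are locally stable. Here $\gamma_N$ is a Lyapunov exponent depending on $N$ alone. Our main result is that
\[
\gamma_N\sim\frac{\log\log\log N}{2\log N}\qquad(N\to\infty).
\]
For large $\sigma^2/\lambda$ this gives a critical population size $N_c$, with $\log N_c=\frac{\sigma^2}{2\lambda}\log\log\frac{\sigma^2}{\lambda}$. Consider sufficiently narrow non-atomic initial data inside the region $\{\phi=1\}$, and fix $\delta\in(0,1)$. Swarms larger than $N_c^{1+\delta}$ stay close to the mean-field limit for all time. Swarms whose size lies between an absolute constant and $N_c^{1-\delta}$ end at a distance of order one from it.
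\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A minimax problem asks for $\min_{x}\max_{y}\cE(x,y)$, with $x\in\R^{d_1}$ and $y\in\R^{d_2}$. Population methods are attractive when $\cE$ is not convex-concave or its gradient is unavailable. Huang, Qiu and Riedl~\cite{HQR} proposed such a method for saddle points, building on consensus-based optimization (CBO)~\cite{PTTM,CCTT} with the anisotropic noise of~\cite{CJLZ}. Bayraktar, Ding, Ekren and Zhou~\cite{BDEZ} confined it to a compact domain by means of cutoff functions $\phi_1,\phi_2$.

The resulting consensus-based minimax (CBM) algorithm evolves two swarms, $X^1,\dots,X^{N_1}$ and $Y^1,\dots,Y^{N_2}$, by
\begin{equation}\label{eq:alg}
\begin{aligned}
dX^i_t&=-\lambda_1(X^i_t-c^X_t)\,dt+\sigma_1\phi_1(X^i_t)\diag(X^i_t-c^X_t)\,dW^{X,i}_t,\\
dY^j_t&=-\lambda_2(Y^j_t-c^Y_t)\,dt+\sigma_2\phi_2(Y^j_t)\diag(Y^j_t-c^Y_t)\,dW^{Y,j}_t .
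\end{aligned}
\end{equation}
The Brownian motions are independent, $\lambda_1,\lambda_2,\sigma_1,\sigma_2>0$, and $\alpha,\beta\ge0$. With $m^X_t,m^Y_t$ the means of the two swarms, the consensus points are
\[
c^X_t=\frac{\sum_iX^i_te^{-\alpha\cE(X^i_t,m^Y_t)}}{\sum_ie^{-\alpha\cE(X^i_t,m^Y_t)}},\qquad
c^Y_t=\frac{\sum_jY^j_te^{\beta\cE(m^X_t,Y^j_t)}}{\sum_je^{\beta\cE(m^X_t,Y^j_t)}} .
\]

\subsection{Main problem and our contributions}

Let $\cD^X(t)$ and $\cD^Y(t)$ be the mean squared distances between the particles and their synchronously coupled mean-field copies. It is shown in~\cite{BDEZ} that
\begin{equation}\label{eq:poc}
\sup_{t\ge0}\E\big[\cD^X(t)+\cD^Y(t)\big]\le C\,(N_1^{-1}+N_2^{-1}),
\end{equation}
provided the ratios $\sigma_i^2/\lambda_i$ are exponentially small in $\alpha$ and $\beta$. The purpose of such an estimate is to choose the population once, for all running times. Because of the cutoff, the algorithm stays bounded at every noise level. One can therefore ask how large the population has to be at a given noise level.

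The mean-field equation gives no hint of the answer, since its Dirac states are stable for every $\sigma$ (Lemma~\ref{l:mf}). For finite swarms, the answer comes from the linearization of~\eqref{eq:alg} at consensus. After removing the drift and normalizing the noise, each coordinate of the centered swarm solves
\begin{equation}\label{eq:lin}
d\xi_i=\xi_i\,dW^i-\frac1N\sum_{j=1}^N\xi_j\,dW^j,\qquad \sum_{i=1}^N\xi_i=0 .
\end{equation}
Let $\gamma_N$ be the almost sure exponential growth rate of $|\xi|$. Without the second term, every $\xi_i$ would decay at rate $1/2$. That term is only the sampling noise of the mean, yet it reverses the sign of the exponent when $N$ is large. Our main result, Theorem~\ref{th:main}, is
\[
\gamma_N\sim\frac{\log\log\log N}{2\log N}.
\]

Theorem~\ref{th:cbm} shows that $\gamma_N$ governs the nonlinear algorithm, for every locally Lipschitz objective and all parameters. Each swarm converges almost surely to a point. Unless the swarm starts at consensus, this point satisfies $\sigma^2\phi^2\gamma_N\le\lambda$. So if $\sigma^2\gamma_N>\lambda$, the swarm ends where $\phi<1$, regardless of the objective and of its opponent.

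For large $\sigma^2/\lambda$, the two theorems place the transition at
\[
N_c=\exp\Big(\frac{\sigma^2}{2\lambda}\log\log\frac{\sigma^2}{\lambda}\Big),
\]
up to a factor $1+o(1)$ in the exponent. Corollary~\ref{c:pop} shows that, for narrow non-atomic initial data inside $\{\phi=1\}$, this is where the mean-field description starts to be valid for all times. For such data, any constant $C$ in~\eqref{eq:poc} is at least $N_c^{1-o(1)}$.

The closest earlier results on finite swarms give sufficient conditions for consensus. Gerber, Hoffmann, Kim and Vaes~\cite[Theorem 2.4]{GHKV} prove almost sure convergence of CBO under a smallness condition on $\sigma$ that depends on $\alpha$. G\"ottlich, Heieck and Neuenkirch~\cite{GHN} prove almost sure and mean-square stability under conditions on the parameters. Ha, Jin and Kim~\cite{HJK} treat a noise shared by all particles, for which the differences of particles are explicit. Weak uniform-in-time propagation of chaos for CBO with a cutoff is due to~\cite{BEZ}. Geometric Brownian motions coupled through their mean appear in~\cite{BM,MBS}, where the coupling acts through a drift or a barrier. In~\eqref{eq:lin} it acts only through the noise.

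The following heuristic explains the three logarithms; the proofs do not rely on it. A particle at distance $1$ from the mean shakes the mean by about $1/N$. This relaunches the other particles from distance $1/N$. Each of them later reaches distance $x$ with probability $1/(Nx)$, after a time $2\log N+O(\sqrt{\log N})$, and then shakes the mean in turn. These spikes fall into about $K=\sqrt{\log N}$ separate time slots, and their sizes have tail $1/x$. Adding them up gains a factor $\log K$ per generation, which gives the rate $\log\log K/(2\log N)$. The gain $\log\log K$ is the speed of the exponential model of Brunet, Derrida, Mueller and Munier~\cite{BDMM} with $K$ individuals, and that model guided our argument. We also use Khasminskii's method for linear stochastic equations~\cite{Kha,AOP}.

\subsection{Organization of this paper}

Section~\ref{s:main} contains the setting and the results. Section~\ref{s:strategy} states the key lemmata and derives the theorems from them. The lemmata are proved in Section~\ref{s:aux}.

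\section{Main results}\label{s:main}

\subsection{Notation and setting of the algorithm}

We write $B(x,r)$ for a closed Euclidean ball, and assume throughout that $N_1,N_2\ge2$.

\begin{condition}\label{cd:cut}
The functions $\phi_1,\phi_2$ are Lipschitz, take values in $[0,1]$, and vanish outside $B(0,R)$. All particles start in $B(0,R)$.
\end{condition}

\begin{condition}\label{cd:obj}
The objective $\cE$ is locally Lipschitz.
\end{condition}

The coefficients of~\eqref{eq:alg} are then locally Lipschitz. Apply It\^o's formula to $\sum_i\operatorname{dist}(X^i,B(0,R))^4$. The noise does not contribute, so convexity and Gr\"onwall's inequality show that no $X$-particle leaves the ball. The same holds for the $Y$-particles. Hence~\eqref{eq:alg} has a unique global solution, which is a strong Markov process.

The mean-field processes $\bar X,\bar Y$ solve~\eqref{eq:alg} with the empirical measures replaced by their own laws. On the compact domain the consensus points are Lipschitz in the Wasserstein metric. The usual fixed-point argument therefore gives a unique solution, which stays in the ball; see also~\cite[Section 2.2]{BDEZ}. Suppose the particles are sampled independently from laws $\bar\nu^X_0$ and $\bar\nu^Y_0$. We let $\bar X^i$ be the copy of $\bar X$ with the initial point and the Brownian motion of $X^i$, and put
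\[
\cD^X(t)=\frac1{N_1}\sum_{i}|X^i_t-\bar X^i_t|^2 .
\]
The quantity $\cD^Y$ is defined in the same way.

Equation~\eqref{eq:lin} lives on $H=\{\xi\in\R^N:\sum_i\xi_i=0\}$. We denote its generator by $\cL$ and set $u=\xi/|\xi|$. By It\^o's formula,
\begin{equation}\label{eq:log}
d\log|\xi|=Q(u)\,dt+\sum_iu_i^2\,dW^i,\qquad Q(u)=\frac{N-1}{2N}-\sum_iu_i^4 .
\end{equation}

\begin{proposition}\label{p:gamma}
For each $N\ge2$ there is a number $\gamma_N<1/2$ with the following property. For every $\eps>0$ there is a smooth function $h$ on $H\setminus\{0\}$, homogeneous of degree $0$, such that
\[
\big|\cL(\log|\cdot|+h)-\gamma_N\big|\le\eps .
\]
In particular, $t^{-1}\log|\xi_t|\to\gamma_N$ almost surely whenever $\xi_0\ne0$. For $N\ge3$, the process $u$ has a unique invariant probability measure $\pi$, and $\gamma_N=\int Q\,d\pi$. Moreover, $\gamma_2=-1/4$ and $\gamma_3=-1/6$.
\end{proposition}

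\subsection{Growth rate and critical population}

\begin{theorem}\label{th:main}
We have
\[
\lim_{N\to\infty}\frac{2\log N}{\log\log\log N}\,\gamma_N=1 .
\]
\end{theorem}

The next two results are stated for the $X$-swarm. They make no assumption on the parameters of the $Y$-swarm, and the symmetric statements also hold. Define
\[
\kappa(x)=\lambda_1-\sigma_1^2\phi_1(x)^2\gamma_{N_1}.
\]

\begin{theorem}\label{th:cbm}
Assume Conditions~\ref{cd:cut} and~\ref{cd:obj}.
\begin{enumerate}
\item Almost surely, all $X^i_t$ converge to a common point $X_\infty$.
\item If the $X^i_0$ are not all equal, then almost surely $\kappa(X_\infty)\ge0$ and
\[
\lim_{t\to\infty}\frac1t\log\max_{i,j}|X^i_t-X^j_t|=-\kappa(X_\infty).
\]
\item Let $x\in B(0,R)$ satisfy $\kappa(x)>0$, and let $\delta>0$. If all $X^i_0$ are close enough to $x$, then with probability at least $1-\delta$ all $X^i_t$ stay in $B(x,\delta)$ forever.
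\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:pop}
Assume Conditions~\ref{cd:cut} and~\ref{cd:obj}, and suppose $\phi_1=1$ on $B(x_0,r)$. Let $\bar\nu^X_0$ be non-atomic and supported in $B(x_0,\eps)$. Put $s=\sigma_1^2/\lambda_1$.
\begin{enumerate}
\item If $N_1$ is fixed and $s\gamma_{N_1}<1$, then $\sup_{t\ge0}\E\cD^X(t)\to0$ as $\eps\to0$.
\item There is $\eps_0>0$, independent of $N_1$ and $N_2$, such that $\eps\le\eps_0$ and $s\gamma_{N_1}>1$ imply
\[
\liminf_{t\to\infty}\E\cD^X(t)\ge r^2/4 .
\]
\item There is an absolute constant $N_0$ with the following property. Let $\delta\in(0,1)$, let $s$ be large enough depending only on $\delta$, and put $N_c=\exp(\frac s2\log\log s)$. Then $s\gamma_{N_1}<1$ for all $N_1\ge N_c^{1+\delta}$, and $s\gamma_{N_1}>1$ for all $N_0\le N_1\le N_c^{1-\delta}$.
\end{enumerate}
In the setting of \textup{(3)} with $\eps\le\eps_0$, any constant for which~\eqref{eq:poc} holds for all $N_1,N_2$ satisfies $C\ge\frac{r^2}8\lfloor N_c^{1-\delta}\rfloor$.
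\end{corollary}

\begin{remark}
We comment on the scope of these results.
\begin{enumerate}
\item Stability is not monotone in the population. Swarms of two or three particles are stable at every noise level, because $\gamma_2$ and $\gamma_3$ are negative.
\item If $s\gamma_{N_1}>1$ and the swarm does not start at consensus, then $\phi_1(X_\infty)\le(s\gamma_{N_1})^{-1/2}<1$. No choice of $\alpha,\beta$ then leads it to a saddle point inside $\{\phi_1=1\}$. The hypotheses of~\cite{BDEZ} force $s<2$, where this cannot happen.
\item CBO is the case $\cE(x,y)=f(x)$. Without a cutoff, a convergent trajectory stays in some ball and so agrees with a cut-off trajectory. Thus for anisotropic CBO without cutoff, with $f$ locally Lipschitz and $\sigma^2\gamma_N>\lambda$, a swarm that does not start at consensus almost surely does not converge to a point. If $\sigma^2\gamma_N<\lambda$, every point is stable in the sense of Theorem~\ref{th:cbm}(3).
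\item We do not claim that $X_\infty$ is near a saddle point in the stable case, and Corollary~\ref{c:pop}(1) gives no rate in $N_1$. We do not decide stability when $\kappa=0$, and we do not compute $N_0$. All results concern continuous time.
\end{enumerate}
\end{remark}

\section{Strategies of the proof}\label{s:strategy}

The upper bound in Theorem~\ref{th:main} comes from two stationarity identities. The lower bound follows the swarm through one generation of spikes. We then transfer the exponent to the nonlinear system.

\subsection{Estimates on the linearized swarm}\label{s:lin}

Put $L=\log N$ and $a=|\xi|/N$. Equation~\eqref{eq:lin} becomes
\begin{equation}\label{eq:a}
d\xi_i=\xi_i\,dW^i-a\,u\cdot dW,\qquad d\langle\xi_i\rangle=\big((1-\tfrac2N)\xi_i^2+a^2\big)dt .
\end{equation}
For the upper bound, we smooth each coordinate at the scale $a$. Given $p,q>1$, let
\[
r_i=(\xi_i^2+a^2)^{1/2},\qquad S=\sum_ir_i^p,\qquad w_i=\frac{r_i^p}S,
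\]
\[
I_q=\sum_iw_i^q,\qquad \Lambda=\sum_iw_i\frac a{r_i}.
\]

\begin{lemma}\label{l:ident}
There is an absolute constant $C$ such that, whenever $pq\le2$,
\begin{gather}
\Big|\cL\log S-\frac{p(p-1)}2+\frac{p^2}2I_2\Big|\le C\Lambda,\label{eq:id1}\\
\cL I_q\ge\frac{q-1}2I_q-C(I_2+\Lambda),\label{eq:id2}\\
\Lambda\le N^{-(p-1)/p}\,I_q^{1/(pq)}.\label{eq:id3}
\end{gather}
\end{lemma}

For the lower bound, fix $\eta\in(0,10^{-5})$ and take $N$ large depending on $\eta$. An event is called \emph{rare} if its probability is $O(L^{-4})$, uniformly over the initial states under consideration. The implied constant may depend on $\eta$. Set
\[
G=(\log L)^{1-\eta},\qquad T=(2+11\eta)L,\qquad \Delta=L^{1/10},\qquad t_k=k\Delta,
\]
and $\cK=\{k\ge0:t_k\le2L+\Delta\}$. We call $[t_k,t_{k+1}]$ the $k$-th \emph{block}.

We measure the size of the swarm by $\Pi(\xi)=\max\{\ell(\xi),L^{-13}|\xi|\}$, where
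\[
\ell(\xi)=\sup\Big\{x>0:\sum_i\chi(\xi_i/x)\ge1\Big\},\qquad
\chi(z)=\min\big\{(|z|-N^{\eta-1})^+,N^{-1/2}\big\},
\]
with $\sup\emptyset=0$. Thus $\ell$ counts mass that is carried by many particles and lies well above the scale $1/N$. We have $\ell(\xi)\ge x$ if and only if $\sum_i\chi(\xi_i/x)\ge1$. The function $\Pi$ is homogeneous of degree one, its superlevel sets are closed, and
\begin{equation}\label{eq:Pi}
L^{-13}|\xi|\le\Pi(\xi)\le\sqrt N|\xi| .
\end{equation}
Let $\tau=\inf\{t:\Pi(\xi_t)\ge G\}$. For $t<\tau$,
\begin{equation}\label{eq:before}
a_t\le L^{14}/N,\qquad\sum_i\chi(\xi_i(t)/G)<1 .
\end{equation}

The noise of the mean cancels in the pair differences $D_j=\xi_{2j-1}-\xi_{2j}$, $j\le N/2$. These are orthogonal martingales, and
\begin{equation}\label{eq:D}
d\langle D_j\rangle=(\xi_{2j-1}^2+\xi_{2j}^2)\,dt\ge\tfrac12D_j^2\,dt .
\end{equation}
Put $x_+=L^{-1/20}$. For each block we record the truncated height of its spike,
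\[
x_k=\min\Big\{x_+,\sup_{t_k\le t\le t_{k+1}}|\xi_t|\Big\}.
\]
We also let $g_k$ be the $\lceil N/4\rceil$-th largest of the numbers $N\sup_{t_k\le t\le t_{k+1}+1}|D_j(t)|$.

The three lemmata below describe one generation. Mass produces spikes, a spike separates the pairs, and separations at different times add up to new mass.

\begin{lemma}\label{l:spikes}
There is an absolute constant $c>0$ with the following property. If $\ell(\xi_0)\ge1$, then outside a rare event, $\tau>T$ implies $\sum_{k\in\cK}x_k\ge c\log L$.
\end{lemma}

\begin{lemma}\label{l:kick}
There is an absolute constant $C$ with the following property. If $N\ge4$, $\eps\in(0,1)$ and $|\xi_0|\ge x>0$, then with probability at least $1-C\eps$, at least $N/4$ pairs satisfy $\sup_{t\le1}|D_j(t)|\ge\eps^3x/N$.
\end{lemma}

\begin{lemma}\label{l:acc}
Outside a rare event, $\tau>T$ implies $\sum_{k\in\cK}\min\{g_k,L\}\le C_\eta G$, where $C_\eta$ depends only on $\eta$.
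\end{lemma}

\subsection{Proof of Theorem~\ref{th:main}}\leavevmode

\step{1}{The upper bound}
We may assume $\gamma_N>0$. Apply Lemma~\ref{l:ident} with
\[
p=1+\eps,\qquad\eps=(1+\eta)\frac{\log\log L}L,\qquad q=1+\frac1{\log L}.
\]
The functions $I_q$ and $\log S-p\log|\xi|$ are smooth and homogeneous of degree $0$. Hence $\pi(\cL I_q)=0$ and $\pi(\cL\log S)=p\gamma_N$. Put $A=\eps+\pi(\Lambda)$, so that $A\ge1/L$. Integrating~\eqref{eq:id1} gives
\begin{equation}\label{eq:up}
\gamma_N\le\frac\eps2+C\pi(\Lambda),\qquad\pi(I_2)\le CA .
\end{equation}
Integrating~\eqref{eq:id2} then gives $\pi(I_q)\le CA\log L$.

Since $1-1/(pq)\le2/\log L$ and $A\ge1/L$, we have $A^{1/(pq)}\le e^2A$. By~\eqref{eq:id3} and Jensen's inequality,
\[
\pi(\Lambda)\le CN^{-\eps/p}A\log L=C(\log L)^{1-(1+\eta)/p}A=o(A).
\]
Therefore $\pi(\Lambda)=o(\eps)$, and~\eqref{eq:up} yields
\[
\gamma_N\le(1+\eta+o(1))\frac{\log\log L}{2L}.
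\]

\step{2}{One generation}
We claim that $\{\tau>T\}$ is rare when $\Pi(\xi_0)=1$.

Suppose first that $|\xi_0|=L^{13}$. Lemma~\ref{l:kick} with $\eps=L^{-4}$ gives $g_0\ge L$ outside a rare event. Since $L>C_\eta G$, the claim follows from Lemma~\ref{l:acc}.

Otherwise $\ell(\xi_0)=1$. Fix $\eps_1\in(0,1)$ so that the failure probability in Lemma~\ref{l:kick} is at most $1/2$, and put $\hat g_k=\min\{\eps_1^{-3}g_k,x_+\}$. For $0<x\le x_+$, apply that lemma at the first time in block $k$ at which $|\xi|\ge x$. We get
\[
\P(\hat g_k\ge x\mid\cF_{t_k})\ge\tfrac12\P(x_k\ge x\mid\cF_{t_k}).
\]
Integrating in $x$ gives $\E[x_k\mid\cF_{t_k}]\le2\E[\hat g_k\mid\cF_{t_k}]$.

Let $y_k=(x_k-4\hat g_k)/(10x_+)$. Then $|y_k|\le1$ and $y_k^2\le(x_k+16\hat g_k)/(100x_+)$. Using $e^y\le1+y+y^2$, we obtain $\E[e^{y_k}\mid\cF_{t_k}]\le1$. The variable $y_k$ is $\cF_{t_{k+2}}$-measurable. Markov's inequality, applied separately to even and odd $k$, thus gives
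\[
\P\Big(\sum_{k\in\cK}(x_k-4\hat g_k)\ge2\Big)\le2e^{-1/(10x_+)} .
\]
Together with Lemma~\ref{l:spikes}, this shows that outside a rare event $\tau>T$ implies
\[
\sum_{k\in\cK}\min\{g_k,L\}\ge\eps_1^3\sum_{k\in\cK}\hat g_k\ge c'\log L .
\]
Since $G=o(\log L)$, the claim again follows from Lemma~\ref{l:acc}.

\step{3}{Iteration}
Let $\Pi(\xi_0)=1$. By~\eqref{eq:log} and~\eqref{eq:Pi}, the second moment of $\log\Pi(\xi_T)$ is $O(L^2)$. Step~2 and the Cauchy--Schwarz inequality give
\[
\E\log\Pi(\xi_{\tau\wedge T})\ge(1-O(L^{-4}))\log G-O(L^{-1})\ge(1-\eta)\log G .
\]
By homogeneity and the strong Markov property, we can repeat this step. We obtain stopping times $\tau_n\le nT$ such that
\[
\E\log|\xi_{\tau_n}|\ge n(1-\eta)\log G-C_N .
\]
On the other hand, Proposition~\ref{p:gamma} gives $\E\log|\xi_{\tau_n}|\le(\gamma_N+\eps)\E\tau_n+C_{N,\eps}$ for every $\eps>0$. Letting $n\to\infty$ shows that $\gamma_N+\eps>0$ and $(\gamma_N+\eps)T\ge(1-\eta)\log G$. Hence, for all large $N$,
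\[
\gamma_N\ge\frac{(1-\eta)^2\log\log L}{(2+11\eta)L}.
\]
As $\eta$ is arbitrarily small, the theorem follows.\qed

\subsection{Estimates on the particle system}\label{s:part}

We drop the index of the swarm and write $N,d,\lambda,\sigma,\phi,m,c,W^i$. Constants may now depend on all parameters, but not on the state of either swarm. Let $Z^i=X^i-m$, let $Z_k=(Z^1_k,\dots,Z^N_k)\in H$ be the $k$-th coordinate, and let $|Z|^2=\sum_k|Z_k|^2$.

We have $c=\sum_i\omega_iX^i$, where the weights sum to one. By Condition~\ref{cd:obj} they satisfy $\omega_i\ge\omega_*>0$ and $|\omega_i-1/N|\le C|Z|$, whatever the position of the opponent. Therefore
\begin{equation}\label{eq:cm}
\begin{gathered}
|c_k-m_k|\le C|Z||Z_k|,\\
\rho^i_k:=\phi(X^i)(X^i_k-c_k)=\phi(m)Z^i_k+O(|Z||Z_k|).
\end{gathered}
\end{equation}
Let $e_i$ be the standard basis of $\R^N$ and put $v_i=e_i-N^{-1}(1,\dots,1)$. Then
\begin{equation}\label{eq:Zm}
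\begin{aligned}
dZ_k&=-\lambda Z_k\,dt+\sigma\sum_i\rho^i_kv_i\,dW^i_k,\\
dm_k&=\lambda(c_k-m_k)\,dt+\frac\sigma N\sum_i\rho^i_k\,dW^i_k .
\end{aligned}
\end{equation}
Since $|\rho^i_k|\le C|Z_k|$, each $Z_k$ is either identically zero or never zero.

Take $F=\log|\cdot|+h$ from Proposition~\ref{p:gamma}. By homogeneity, $\xi\cdot\nabla F=1$, $|\nabla F|\le C_\eps|\xi|^{-1}$ and $|\nabla^2F|\le C_\eps|\xi|^{-2}$. For $Z_k\neq0$, It\^o's formula and~\eqref{eq:cm} give
\begin{equation}\label{eq:F}
\begin{gathered}
dF(Z_k)=\big(-\kappa(m)+\mathrm{err}\big)dt+dM^k,\\
|\mathrm{err}|\le\sigma^2\eps+C_\eps|Z|,\qquad d\langle M^k\rangle\le C_\eps\,dt,
\end{gathered}
\end{equation}
where $M^k$ is a martingale.

Put $\phi_0=\sqrt\lambda/\sigma$ and $K_0=\{x\in B(0,R):\phi(x)\le\phi_0\}$. Since $\gamma_N<1/2$, we have $\kappa\ge\lambda/2$ on $K_0$. The next two lemmata hold uniformly in the initial state of the opponent.

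\begin{lemma}\label{l:trap}
Let $\kappa>0$ on a compact set $K\subset B(0,R)$, and let $\delta>0$. There is $\eta>0$ with the following property. If initially $m\in K$ and $|Z|\le\eta$, then with probability at least $1-\delta$ all particles stay within $\delta$ of the initial mean and converge to a common point.
\end{lemma}

\begin{lemma}\label{l:access}
For all $\eta,\eta'>0$ there is $p_0>0$ with the following property. If initially $|Z|\ge\eta$, then with probability at least $p_0$ the swarm reaches a state with $m\in K_0$ and $|Z|\le\eta'$.
\end{lemma}

The mean-field limit, in contrast, is stable everywhere and at every noise level.

\begin{lemma}\label{l:mf}
If $\bar\nu^X_0$ is supported in $B(x_0,\eps)$ and $\eps$ is small enough, then $\sup_{t\ge0}\E|\bar X_t-x_0|^2\le C\eps$.
\end{lemma}

\subsection{Proof of Theorem~\ref{th:cbm} and Corollary~\ref{c:pop}}\leavevmode

\step{1}{Convergence}
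Let $\mathcal C$ be the event in Theorem~\ref{th:cbm}(1). The martingale $\P(\mathcal C\mid\cF_t)$ converges almost surely to $\mathbf 1_{\mathcal C}$. By Lemma~\ref{l:trap}, it is at least $1/2$ at any stopping time at which $m\in K_0$ and $|Z|$ is small enough. By Lemma~\ref{l:access}, for each $\eta>0$ it is bounded below by a positive constant at any stopping time at which $|Z|\ge\eta$. Hence, almost surely on the complement of $\mathcal C$, we have $|Z|\to0$ and eventually $\phi(m)>\phi_0$. In particular, eventually $\phi(X^i)\ge\phi_0/2$ for all $i$.

At such times, $\sum_i(X^i_k-c_k)^2\ge|Z_k|^2$ gives $d\langle m_k\rangle\ge c_0|Z_k|^2dt$ with $c_0>0$. By~\eqref{eq:cm} and~\eqref{eq:Zm}, the drift of the bounded process $U=e^{A|m|^2}$ is then at least
\[
AU\sum_k\Big(c_0(1+2Am_k^2)|Z_k|^2-C|m_k||Z_k||Z|\Big)\ge AU\Big(c_0-\frac{dC^2}{8c_0A}\Big)|Z|^2 .
\]
We fix $A$ so large that the last bracket is positive.

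The martingale part of $U$ has quadratic variation at most $C'\int_0^t|Z|^2$. If $\int_0^\infty|Z|^2=\infty$, the law of large numbers for martingales would give $U\to\infty$, which is impossible. So the integral is finite. By~\eqref{eq:cm} and~\eqref{eq:Zm}, the mean $m$ then converges. Thus $\mathcal C$ occurs after all, and its complement is a null set.

\step{2}{Location and rate}
Integrate~\eqref{eq:F} and divide by $t$. By Step~1, every limit point of $t^{-1}\log|Z_k|$ lies within $\sigma^2\eps$ of $-\kappa(X_\infty)$, for every $k$ with $Z_k\ne0$. Letting $\eps\to0$ gives the rate in (2). Since $Z$ is bounded, $\kappa(X_\infty)\ge0$. Part (3) is Lemma~\ref{l:trap} applied to a small neighborhood of $x$.

\step{3}{The corollary}
Part (1) follows from Theorem~\ref{th:cbm}(3), Lemma~\ref{l:mf} and the boundedness of the particles.

In part (2), the initial positions are almost surely distinct, and $\kappa<0$ on $B(x_0,r)$. Hence $|X_\infty-x_0|\ge r$ almost surely. Choose $\eps_0$ so that the bound in Lemma~\ref{l:mf} is at most $r^2/4$. The triangle inequality in $L^2$ gives the claim.

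For (3), choose $N_0$ such that $\gamma_N>0$ for all $N\ge N_0$. The function $f(L)=\log\log L/(2L)$ is eventually decreasing, and
\[
s\,f\big((1\pm\delta)\log N_c\big)\longrightarrow(1\pm\delta)^{-1}\qquad(s\to\infty).
\]
Theorem~\ref{th:main} then gives both inequalities for all $N_1$ beyond a threshold depending only on $\delta$. The finitely many remaining $N_1\ge N_0$ satisfy $s\gamma_{N_1}>1$ for large $s$. The last assertion follows from (2) with $N_1=N_2=\lfloor N_c^{1-\delta}\rfloor$.\qed

\section{Proof of auxiliary results}\label{s:aux}

\subsection{Lemmata on the linearized swarm}

We often use the exponential inequality: a continuous martingale with $M_0=0$ and $\langle M\rangle_\infty\le v$ satisfies $\P(\sup|M|\ge x)\le2e^{-x^2/(2v)}$.

\begin{proof}[Proof of Proposition~\ref{p:gamma}]
On the unit sphere of $H$, we have $\sum_iu_i^4=1/2$ when $N=2$ or $N=3$. This gives $\gamma_2$ and $\gamma_3$, with $h=0$.

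Now let $N\ge3$. The noise fields of~\eqref{eq:lin} are $V_j(\xi)=\xi_jv_j$, and for $j\neq k$,
\[
[V_j,V_k]=N^{-1}(\xi_kv_j-\xi_jv_k).
\]
If $\xi_j\ne0$, then $V_j$ and these brackets span $H$. The fields induced on the sphere therefore satisfy H\"ormander's condition. A smooth diffusion on a compact connected manifold whose noise fields satisfy this condition has a unique invariant probability measure~\cite{IK,AOP}. Call it $\pi$, and put $\gamma_N=\pi(Q)<1/2$.

Let $P_t$ be the semigroup of $u$. By compactness and uniqueness, $t_0^{-1}\int_0^{t_0}P_tQ\,dt\to\gamma_N$ uniformly as $t_0\to\infty$. The smooth function $h=t_0^{-1}\int_0^{t_0}(t_0-t)P_tQ\,dt$ satisfies
\[
Q+\cL h=t_0^{-1}\int_0^{t_0}P_tQ\,dt ,
\]
so it has the required property for large $t_0$. The almost sure limit follows from It\^o's formula and the law of large numbers for martingales.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:ident}]
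Put $\delta_i=a/r_i\in[\frac1{2N},1]$. From~\eqref{eq:log} and~\eqref{eq:a},
\begin{align*}
d(r_i^2)&=2\xi_i^2\,dW^i-2\xi_ia\,u\cdot dW+2a^2\sum_ju_j^2\,dW^j\\
&\quad+\big((1-\tfrac2N)\xi_i^2+(2-\tfrac1N)a^2\big)dt .
\end{align*}
Hence
\[
d\log r_i=(e_i+f_i)\cdot dW+\big(-\tfrac12+O(\delta_i)\big)dt,\qquad|f_i|\le3\delta_i .
\]
Let $\bar f=\sum_iw_if_i$, so that $|\bar f|\le3\Lambda$. Then
\[
\frac{dS}S=p(w+\bar f)\cdot dW+\Big(\frac{p(p-1)}2+O(\Lambda)\Big)dt .
\]
Since $|w+\bar f|^2=I_2+O(\Lambda)$, this proves~\eqref{eq:id1}.

Next, $\log w_i=p\log r_i-\log S$ has drift $-\frac{p^2}2(1-I_2)+O(\delta_i+\Lambda)$. Its quadratic variation has density $p^2(1-2w_i+I_2)+O(\delta_i+\Lambda)$. Dropping the nonnegative terms in $I_2$, we get
\[
\cL w_i^q\ge w_i^q\Big(\frac{p^2q(q-1)}2-p^2q^2w_i-C(\delta_i+\Lambda)\Big).
\]
Summing over $i$, and using $w_i^q\le w_i$ in the negative terms, gives~\eqref{eq:id2}.

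Finally, H\"older's inequality gives
\[
\Lambda=\frac aS\sum_ir_i^{p-1}\le N^{-(p-1)/p}\,|\xi|\,S^{-1/p}.
\]
Since $pq\le2$, we have $|\xi|\le(\sum_ir_i^{pq})^{1/(pq)}=S^{1/p}I_q^{1/(pq)}$. This proves~\eqref{eq:id3}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:spikes}]
Let $y_i=\min\{|\xi_i(0)|,2N^{-1/2}\}$. Since $\ell(\xi_0)\ge1$, there is a set $I$ of indices with
\[
y_i\ge N^{\eta-1}\quad(i\in I),\qquad1\le\sum_{i\in I}y_i\le2 .
\]
Let $\Gamma_i(t)=e^{W^i_t-t/2}$. These processes are independent.

\step{1}{Comparison with independent particles}
By~\eqref{eq:a},
\[
d\big(e^{-t/N}\xi_i/\Gamma_i\big)=-e^{-t/N}\Gamma_i^{-1}a\,u\cdot dW .
\]
Stop this martingale at $\tau\wedge T$, or when $\Gamma_i$ first falls to $N^{-\eta/2}$. By~\eqref{eq:before}, its quadratic variation is at most $TL^{28}N^{\eta-2}$. By the exponential inequality and a union bound, outside a rare event none of these martingales moves by more than $N^{\eta-1}/2$. Up to the stopping time we then have
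\begin{equation}\label{eq:track}
|\xi_i(t)|\ge\tfrac12y_i\Gamma_i(t),\qquad i\in I .
\end{equation}

\step{2}{Arrival times}
Let $x_-=L^{-1/10}$, and let $\theta_i$ be the first time at which $y_i\Gamma_i=x_-$. Then $\P(\theta_i<\infty)=y_i/x_-$. Conditionally on this event, $\log\Gamma_i$ is a Brownian motion with drift $+1/2$ until it hits
\[
h_i=\log(x_-/y_i)\in[L/3,(1-\eta)L].
\]
Let $B_i$ be the event that $\theta_i\le2L$ and $\Gamma_i>N^{-\eta/2}$ on $[0,\theta_i]$. It follows that $\P(B_i)=(1-o(1))y_i/x_-$, uniformly in $i$.

The conditional density of $\theta_i$ is
\[
h_i(2\pi t^3)^{-1/2}e^{-(h_i-t/2)^2/(2t)}\le CL^{-1/2}.
\]
So the expected number of $\theta_i$ in any given block is at most $C\Delta L^{-1/2}/x_-=CL^{-3/10}$. By independence, the probability that some block with $k\in\cK$ contains $17$ of them is $O(L\cdot L^{-51/10})$. This event is rare.

\step{3}{Heights}
Put
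\[
\zeta_i=\mathbf 1_{B_i}\min\Big\{x_+,\sup_{\theta_i\le t\le\theta_i+\Delta}y_i\Gamma_i(t)\Big\}.
\]
The change of drift used in Step~2 also gives $\P(\sup_{t\le\Delta}\Gamma_i\ge v)\ge1/(2v)$ when $0\le2\log v\le\Delta$. Hence
\[
\E[\zeta_i\mid B_i]\ge\frac{x_-}2\log\frac{x_+}{x_-}=\frac{x_-}{40}\log L,\qquad
\sum_{i\in I}\E\zeta_i\ge\frac{\log L}{50}.
\]
The $\zeta_i$ are independent and lie in $[0,x_+]$. By Chernoff's bound, $\sum_i\zeta_i\ge\frac1{100}\log L$ outside a rare event.

At time $\theta_i$ we have $\Gamma_i\ge N^{1/3}$. The probability that some $\Gamma_i$ then falls below $1$ within time $\Delta$ is at most $2Ne^{-cL^2/\Delta}$, so this event is rare too.

Now suppose that $\tau>T$ and that none of the rare events occurs. By~\eqref{eq:track}, for each $i$ with $\zeta_i>0$ there is $k\in\cK$ with $x_k\ge\zeta_i/2$. The block $k$ is either the one containing $\theta_i$ or the next one. By Step~2, each block is chosen at most $32$ times. Therefore $\sum_kx_k\ge\frac1{64}\sum_i\zeta_i$, which proves the lemma.
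\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:kick}]
By Markov's inequality, it suffices to show that each pair fails with probability at most $C\eps$. By homogeneity we may assume $x=|\xi_0|=N$, so that $a_0=1$. We may also assume $\eps\le1/2$.

By~\eqref{eq:log}, with probability at least $1-C\eps$ we have $a_t\in[1/2,2]$ for $t\le2\eps$. While $a_t$ lies in this range, the martingale $z=\xi_{2j}$ satisfies
\[
\tfrac14\,dt\le d\langle z\rangle\le(z^2+4)\,dt .
\]
By optional stopping and the lower bound, $|z|$ is at least $\eps$ at some time before $\eps$, except with probability $C\eps$. Let $z_1\ge\eps$ be its value at the first such time. By Doob's inequality and the upper bound, $|z|$ then stays above $z_1/2$ for a time $\eps^3$, except with probability
\[
C\eps+4\eps^3(3z_1^2+4)/z_1^2\le C'\eps .
\]
By~\eqref{eq:D}, we conclude that $\langle D_j\rangle_1\ge\eps^5/4$ except with probability $C\eps$.

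Finally, stop $D_j$ when $|D_j|\ge\eps^3$. The expected quadratic variation of the stopped process is at most $\eps^6$. Thus
\[
\P\Big(\sup_{t\le1}|D_j|<\eps^3,\ \langle D_j\rangle_1\ge\eps^5/4\Big)\le4\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:acc}]
Split $\cK$ into $O(1/\eta)$ families. Each family consists of every third block within a time interval of length at most $\eta L$. It suffices to bound the sum over one family by $100G$. Let $s$ be the start of its first block and put $s'=s+10\eta L+2\Delta$. Then $s'\le T$ and $s'-s\le L/1000$. We work on $\{\tau>T\}$, and all martingales are stopped at $\tau$.

\step{1}{Small pairs stay small}
Let $b_*=N^{-0.9}$, and let $J$ be the set of pairs whose two members satisfy $|\xi_i(s)|\le b_*$. By~\eqref{eq:before}, at most $2GN^{0.9}=o(N)$ pairs lie outside $J$.

Before $\tau$ we have $a\le b_*$. So by~\eqref{eq:a}, the process $\operatorname{arsinh}(\xi_i/b_*)$ has drift at most $1/2$ in absolute value, and its quadratic variation has density at most $1$. For a member of $J$ to reach $N^{-0.8}$ during $[s,s']$, the martingale part must move by $0.09L$. This has probability at most $2N^{-4}$. Outside a rare event, all members of $J$ therefore stay below $N^{-0.8}$ on $[s,s']$. We also stop all martingales when this bound first fails.

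\step{2}{An almost monotone quantity}
For $b\ge0$, let $\psi_b(z)=(|z|-\sqrt{b|z|})^+$. This function is convex and $1$-Lipschitz, and
\begin{equation}\label{eq:psi}
|z|-\sqrt{b|z|}\le\psi_b(z)\le|z|-\min\{|z|,b\}.
\end{equation}
Let $b_t$ be a nonnegative constant multiple of $e^{t/8}$. For $|z|>b_t$,
\[
\partial_t\psi_{b_t}(z)+\tfrac14z^2\psi_{b_t}''(z)=0 .
\]
If $b_t>0$, write $\psi_{b_t}(z)=b_t\psi_1(z/b_t)$. The It\^o--Tanaka formula and~\eqref{eq:D} then show that $\psi_{b_t}(D_j(t))$ is a nondecreasing process plus $\int\psi_{b_t}'(D_j)\,dD_j$. For $b_t\equiv0$ this is Tanaka's formula.

Let $\vartheta_j\le\vartheta_j'$ be stopping times in $[s,s']$. By orthogonality and Step~1, the sum over $J$ of these stochastic integrals has quadratic variation at most $LN^{-0.6}$. So, except with probability $2\exp(-N^{0.4}/(2L))$,
\begin{equation}\label{eq:mono}
\sum_{j\in J}\psi_{b_{\vartheta_j'}}\big(D_j(\vartheta_j')\big)\ge\sum_{j\in J}\psi_{b_{\vartheta_j}}\big(D_j(\vartheta_j)\big)-N^{-0.1}.
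\end{equation}
We will use~\eqref{eq:mono} only $O(L^2)$ times, so all these instances hold outside a rare event. Put $A_t=\sum_{j\in J}|D_j(t)|$.

\step{3}{An upper bound on $A$}
Let $t=t_{k+2}$, with $k$ in the family. Apply~\eqref{eq:mono} between $t$ and $t'=t+9\eta L$, with $b_t=G/N$. By~\eqref{eq:psi}, $\psi_b(z)\ge(|z|-b)/2$. So the right side of~\eqref{eq:mono} is at least $A_t/2-G/4-N^{-0.1}$.

Only pairs with $|D_j(t')|>b_{t'}=GN^{9\eta/8-1}$ contribute to the left side. The larger member $\xi_i$ of such a pair satisfies $2GN^{\eta-1}\le|\xi_i|\le N^{-0.8}$, and hence
\[
\chi(\xi_i/G)\ge\frac{|\xi_i|}{2G}\ge\frac{|D_j|}{4G}.
\]
By~\eqref{eq:before}, the left side is at most $4G$. We conclude that $A_{t_{k+2}}\le9G$.

\step{4}{Each block increases $A$}
Let $k$ be in the family, and let $x\in[1/L,L]$ be an integer power of $2$. Let $\vartheta_j$ be the first time in $[t_k,t_{k+1}+1]$ at which $|D_j|\ge x/N$, or the right endpoint if there is no such time. By~\eqref{eq:mono} with $b\equiv0$,
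\begin{equation}\label{eq:fwd}
A_{t_{k+2}}\ge\sum_{j\in J}|D_j(\vartheta_j)|-N^{-0.1}.
\end{equation}

Suppose that $k$ is not the first block of the family. Apply~\eqref{eq:mono} between $t_{k-1}$ and $\vartheta_j$, with $b_{t_k}=L/N$. Step~3 for the block $k-3$ gives $A_{t_{k-1}}\le9G$. By~\eqref{eq:psi} and the Cauchy--Schwarz inequality,
\[
\sum_{j\in J}\psi_{b_{\vartheta_j}}\big(D_j(\vartheta_j)\big)\ge A_{t_{k-1}}-\big(9GLe^{-\Delta/8}\big)^{1/2}-N^{-0.1}\ge A_{t_{k-1}}-L^{-2}.
\]
Since $b_{\vartheta_j}\ge L/N$, the upper bound in~\eqref{eq:psi} and~\eqref{eq:fwd} now give
\[
A_{t_{k+2}}-A_{t_{k-1}}\ge\sum_{j\in J}\min\{|D_j(\vartheta_j)|,L/N\}-2L^{-2}.
\]
If $g_k\ge x$, then at least $N/5$ pairs of $J$ have $|D_j(\vartheta_j)|\ge x/N$, and the sum is at least $x/5$. Choosing the best $x$, we obtain
\[
A_{t_{k+2}}-A_{t_{k-1}}\ge\tfrac1{10}\min\{g_k,L\}-L^{-1}.
\]

For the first block, \eqref{eq:fwd} gives the same bound with $A_{t_{k-1}}$ replaced by $0$. These inequalities telescope over the family, which has at most $L$ blocks. By Step~3, the sum of $\min\{g_k,L\}$ over the family is at most $10(9G+1)\le100G$.
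\end{proof}

\subsection{Lemmata on the particle system}

\begin{proof}[Proof of Lemma~\ref{l:trap}]
Let $m(0)$ be the initial mean. Choose $\kappa_0>0$, then $\eps>0$, and then $r\in(0,\delta/2)$, so that the drift in~\eqref{eq:F} is at most $-2\kappa_0$ while $|Z|\le r$ and $|m-m(0)|\le r$. These choices can be made uniformly over $m(0)\in K$.

Since $d\langle M^k\rangle\le C\,dt$, there is $A$ such that, with probability at least $1-\delta/2$, we have $M^k_t\le A+\kappa_0t$ for all $k$ and $t$. On this event, until the swarm leaves the above region,
\begin{equation}\label{eq:decay}
|Z(t)|\le C_A\,\eta\,e^{-\kappa_0t}.
\end{equation}

Stop the process when it leaves the region or when~\eqref{eq:decay} first fails. By~\eqref{eq:Zm}, up to that time the drift of $m$ has total variation $O(\eta)$, and its quadratic variation is $O(\eta^2)$. For small $\eta$ we therefore have $C_A\eta<r$ and, with probability at least $1-\delta/2$, the stopped mean stays within $r/2$ of $m(0)$. On the intersection of the two events the process is never stopped, $|Z|\to0$, and $m$ converges.
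\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:access}]
Suppose $\Q$ is obtained from $\P$ by adding a bounded drift to the Brownian motions over a bounded time. Girsanov's theorem and the Cauchy--Schwarz inequality give $\Q(B)\le C\P(B)^{1/2}$ for every event $B$. So in each of the two steps below, it suffices to obtain a uniformly positive probability under such a measure. The strong Markov property then joins the steps.

\step{1}{One particle reaches $\{\phi\le\phi_0/2\}$}
In some coordinate $k$ the initial positions have range at least $\eta_1=\eta/\sqrt{Nd}$. Relabel the particles so that $X^1_k(0)$ is the largest. Add a constant drift $A>0$ to $W^1_k$. Then
\[
X^i_k(t)=X^i_k(0)+E^i_t+\mathbf 1_{\{i=1\}}\,A\sigma\int_0^t\phi(X^1)(X^1_k-c_k)\,ds,
\]
where the $E^i$ are It\^o processes with coefficients bounded independently of $A$. Choose $t_*>0$, independent of $A$, so that with probability at least $1/2$ we have $|E^i_t|\le\omega_*\eta_1/8$ for all $i$ and all $t\le t_*$.

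On this event, as long as the integral above is nonnegative,
\[
X^1_k-c_k=\sum_i\omega_i(X^1_k-X^i_k)\ge\tfrac34\omega_*\eta_1 .
\]
By continuity, this bound holds on all of $[0,t_*]$. If $\phi(X^1)>\phi_0/2$ throughout that interval, then for large $A$ the coordinate $X^1_k$ would increase by more than $2R$. This is impossible.

\step{2}{The others gather around it}
Now start with $\phi(X^1)\le\phi_0/2$, and let $\iota_t$ be the indicator of $\{\phi(X^1_t)\le\phi_0/2\}$. When $\iota_t=0$, add the bounded drift $\lambda/(\sigma\phi(X^1_t))$ to each coordinate of $W^1$. Under the new measure,
\begin{align*}
dX^1&=-\lambda\iota\,(X^1-c)\,dt+dM^1,\\
dX^i&=-\lambda(X^i-c)\,dt+dM^i\qquad(i\ge2).
\end{align*}
The $Nd$ coordinates of the $M^i$ are orthogonal martingales, with quadratic variations at most $4R^2\sigma^2t$. By Knight's theorem~\cite[Chapter V, \S1]{RY}, they are time changes of independent Brownian motions, possibly on an enlarged space. So for any $t^*,\delta>0$, the event
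\[
\{|M^i_t|\le\delta\text{ for all }i\text{ and all }t\le t^*\}
\]
has probability bounded below, uniformly in the initial state.

On this event $X^1$ stays within $2\delta$ of $\{\phi\le\phi_0/2\}$, because it has no drift outside that set. Put $\tilde X^i=X^i-M^i$. For $i\ge2$, the difference $\tilde X^i-\tilde X^2$ contracts at rate $\lambda$ up to an error $O(\delta)$. It is therefore $O(e^{-\lambda t}+\delta)$, and
\[
\frac d{dt}(\tilde X^1-\tilde X^2)=-\lambda\big(\iota(1-\omega_1)+\omega_1\big)(\tilde X^1-\tilde X^2)+O(e^{-\lambda t}+\delta).
\]
The factor in brackets is at least $\omega_*$, and $\omega_*\le1/2$. Hence $|Z(t^*)|\le C(e^{-\lambda\omega_*t^*}+\delta)$, with $C$ independent of $t^*$ and $\delta$. For large $t^*$ and small $\delta$, we get $|Z|\le\eta'$ and $\phi(m)\le\phi_0$ at time $t^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:mf}]
Let $\bar m_t$ and $\bar c_t$ be the mean and the consensus point of the law of $\bar X_t$. Put $z=\bar X-\bar m$ and $h=\bar c-\bar m$. The weight function is Lipschitz and bounded below on the compact domain, so $|h|\le C\E|z|^2$. Moreover,
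\[
dz_k=-\lambda z_k\,dt+\sigma\phi(\bar X)(z_k-h_k)\,dW_k .
\]

Choose $p\in(1,2)$ with $\sigma^2(p-1)\le\lambda/2$. Let $b_t=\eps e^{-\lambda t/(4p)}$ and $r_k=(z_k^2+b_t^2)^{1/2}$. While $|h|\le b_t$, we have $(z_k-h_k)^2\le2r_k^2$. The drift of $r_k^p$ is then at most
\[
-\lambda pz_k^2r_k^{p-2}+\sigma^2p\,r_k^{p-2}\big((p-1)z_k^2+b_t^2\big)\le-\frac\lambda2r_k^p+Cb_t^p .
\]
Hence $\E r_k^p\le Cb_t^p$. Since $|z_k|\le2R$, this gives $\E|z|^2\le Cb_t^p$ and $|h|\le Cb_t^p$.

For small $\eps$ the last bound is strictly less than $b_t$, because $p>1$. Also $|h_0|\le C\eps^2<b_0$. By continuity, the estimates hold for all $t$. Finally,
\[
|\bar m_t-x_0|\le\eps+\lambda\int_0^\infty|h_s|\,ds\le C\eps,
\]
which completes the proof.
\end{proof}

\end{document}
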